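# The Minimax Regret of Token-Level Expert Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level routing builds a response by choosing one of $n$ fixed experts at each of $T$ decoding steps. Xiong et al. (2026) showed that a router can lose $T/2-2$ in value even if it observes the optimal Q-function, a near-optimal route exists, and the experts cover every good prefix. We determine the minimax regret of this problem exactly and show that it exceeds $T-3$. We then allow the router to search. With $q$ adaptive rollouts, where $n\le q\le n^{T/2}$, the minimax regret is $T-\log_n q-\log_n\log_n q$ up to a universal additive constant. We also treat every class of candidate routes and every monotone coverage profile. Without search, the optimal gain over the greedy guarantee equals the effective resistance of the tree of routes. With search, a recursive index determines the gain up to universal constants in the gain and in the budget. For routes with at most $S$ expert switches, this gives the tight rate for every $q$. Without search, that rate is $T-\Theta(T^{2^{-S}})$.

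## 1 Introduction

Specialized language models can be combined during decoding by letting a router decide which model writes each token (Shen et al., 2024; Chakraborty et al., 2025). If some expert is nearly optimal at every prefix, greedy routing on the optimal Q-function $Q^*$ performs well. A specialist, however, can be expected to work only on text that has not already gone wrong.

Xiong et al. (2026, Theorems 4.3 and B.1) studied this weaker form of coverage. They proved that every router that observes $Q^*$ along its own trajectory has worst-case regret at least $T/2-2$, even when some sequence of expert choices is nearly optimal. This result motivates the complementary logits of their method, FusionRoute. To our knowledge, it is the strongest bound known for the problem.

Their theorem leaves several ways for routing to succeed. A router might always secure half of the value. It might do much better with rollouts or backtracking, which the theorem does not cover. It might also exploit structure, such as a good route that rarely changes experts. We therefore ask:

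> *How much value can routing guarantee, given its search budget and its knowledge of the good route?*

We answer this question with matching upper and lower bounds. Our contributions are as follows.

- **Exact regret.** In the setting of Xiong et al., with route error $\varepsilon$ and coverage error $\Delta$, where $0<\varepsilon\le\Delta\le1$, the minimax regret is
$$T-2+\varepsilon+\Delta-\sum_{k=1}^{T-2}n^{-k}-\Delta n^{-(T-1)}.$$
For every rollout budget, we determine the regret to within an additive $8$ (Theorem 4.3).
- **Arbitrary route classes and coverage.** We give an exact formula without search (Theorem 4.2) and a characterization up to universal constants with search (Theorem 4.4).
- **Few switches.** We find the tight trade-off among horizon, switches and rollouts (Theorem 4.5). One switch already forces regret $T-O(\sqrt T)$ without search.
- **Complementary tokens.** Allowing $m$ tokens from outside the experts reduces the minimax regret by at most $m+3$ (Proposition 4.6).

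**Related Works.** Appendix A discusses earlier results and identifies the ideas that we borrow.

## 2 Preliminaries

**Token-level MDP.** Fix a prompt, a finite vocabulary $\mathcal Y$ and a length $T\ge2$, and write $H=T-1$. Each nonempty prefix $s$ has an unknown reward $r(s)\in[0,1]$. Let $R(s)$ be the total reward along $s$, let $V^*(s)$ be the largest reward obtainable after $s$, and let $Q^*(s,y)=r(sy)+V^*(sy)$. The *deficit* of $s$ is
$$g(s)=V^*(\emptyset)-R(s)-V^*(s).$$
It satisfies $g(\emptyset)=0$ and
$$g(sy)-g(s)=V^*(s)-Q^*(s,y)\ge0. \tag{1}$$
The deficit of a complete response is its regret. Summing (1) gives the deterministic case of the performance difference lemma (Kakade & Langford, 2002).

**Experts.** There are $n\ge2$ known deterministic experts $\pi_1,\dots,\pi_n$. We take their proposals to be distinct at every prefix and take $|\mathcal Y|>n$, as the construction of Xiong et al. implicitly does. Only the regret lower bounds need these two properties. We identify a sequence $v\in[n]^{\le T}$ of expert choices with the prefix that it generates. A *route* is an element of $[n]^T$.

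**Assumptions.** The router knows a nonempty class $\mathcal P\subseteq[n]^T$, a nondecreasing *coverage profile* $\phi:[0,\infty)\to(0,1]$, and a number $\varepsilon\in[0,\phi(0)]$.

**Assumption 2.1 (Near-optimal route).** Some $p\in\mathcal P$ has $g(p)\le\varepsilon$.

**Assumption 2.2 (Coverage).** Every incomplete prefix $s$ with $\phi(g(s))<1$ satisfies
$$V^*(s)-\max_iQ^*(s,\pi_i(s))\le\phi(g(s)).$$

The setting of Xiong et al. is $\mathcal P=[n]^T$ with the profile
$$\phi_\Delta(g)=\begin{cases}\Delta,&g\le\Delta,\\1,&g>\Delta,\end{cases}\qquad 0<\Delta\le1.$$
Indeed, their generalization coverage applies exactly to the prefixes with $g\le\Delta$. It implies their single-policy coverage, since optimal prefixes have $g=0$. Our hard instances have a route with $g(p)=\varepsilon$ exactly and have all one-step gaps at most $1$, so they satisfy the original conditions as written, including when $\Delta=1$.

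**Routers of width $q$.** A randomized router grows a tree of visited prefixes from the empty prefix. At each visited incomplete prefix $s$, it observes $Q^*(s,\cdot)$. It may extend any visited prefix by any token, provided that the tree never has more than $q$ leaves. It finally outputs a visited route. By (1), it knows the deficit of every visited prefix and of its children.

Width $1$ includes all routers considered by Xiong et al. and also allows memory of earlier observations. Width $q$ includes $q$ adaptive rollouts, $q-1$ backtracks of any length, and decoding with $q-1$ extra queries to $Q^*$ at arbitrary prefixes. The *minimax regret* is
$$\mathcal R_q=\inf_{\text{routers of width }q}\ \sup_r\ \mathbb E[g(\text{output})],$$
where $r$ ranges over the rewards satisfying Assumptions 2.1 and 2.2.

## 3 Checkpoint Routing

### 3.1 Overall Design

Call $v\in[n]^{\le H}$ *alive* if $g(vi)\le\varepsilon$ for some expert $i$, and *dead* otherwise. The router can check this when it visits $v$. Our routers first look for a deep alive node. They then move to a child with deficit at most $\varepsilon$ and finish *greedily*, always taking the expert with the largest Q-value.

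Let $\Phi(g)=g+\phi(g)$, with iterates $\Phi^k$, and define
$$F(d)=\Phi^{H-d}(\varepsilon),\qquad w_k=F(k-1)-F(k)=\phi(F(k)). \tag{2}$$
Then $1\ge w_1\ge\dots\ge w_H>0$. We set $w_k=0$ for $k>H$.

Appendix B.1 shows that finding an alive node at depth $d$ guarantees regret at most $F(d)$. Thus $F(0)$ is the guarantee of plain greedy routing, and $w_k$ is the gain from surviving level $k$.

### 3.2 Choosing the Checkpoints

Let $\mathcal T$ be the tree of prefixes of length at most $H$ of routes in $\mathcal P$. Let $\mathcal T_h(v)$ be its nodes exactly $h$ levels below $v$. Put
$$W(v,h)=\sum_{k=|v|+1}^{|v|+h}w_k,\qquad a_j=\frac{q+j-1}{j}.$$
The product $a_1\cdots a_k=\binom{q-1+k}{k}$ counts the ways to distribute at most $q-1$ failures among $k$ stages.

For each stage $j\ge1$, define $h_j(v)$ and $G_j(v)$ from the leaves upward. Let $h_j(v)$ be the largest $h\in\{1,\dots,H-|v|\}$ such that
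$$Z_j(v,h):=\sum_{c\in\mathcal T_h(v)}\frac{W(v,h)}{W(v,h)+G_{j+1}(c)}\le a_j, \tag{3}$$
and let $h_j(v)=0$ if there is no such $h$. Set $G_j(v)=W(v,h_j(v))$. The *search index* is $\mathsf I_q=G_1(\emptyset)$.

**Algorithm 1: Checkpoint Routing**

1. Set $v=\emptyset$ and $j=1$.
2. While $h:=h_j(v)>0$ and fewer than $q$ misses have occurred:
   - Draw $c\in\mathcal T_h(v)$ with probability proportional to $1/(W(v,h)+G_{j+1}(c))$.
   - Walk from $v$ toward $c$. Stop at a dead node, or before a step that would raise the deficit above $\varepsilon$.
   - If $c$ is reached and is alive, set $v=c$ and increase $j$ by one. Otherwise record a miss.
3. Take a deepest visited alive node. Move to a child with deficit at most $\varepsilon$, using a visited child if there is one, and finish greedily.

## 4 Theoretical Analysis

### 4.1 Routing as a Survival Game

In the *survival game*, an adversary fixes a prefix-closed set $A\subseteq[n]^{\le H}$ of alive nodes that contains a leaf of $\mathcal T$. A randomized searcher grows a subtree of $[n]^{\le H}$ with at most $q$ leaves and learns whether each visited node is alive. If the deepest visited alive node has depth $d$, its score is $w_1+\dots+w_d$.

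Let $U_q(w)$ be the largest expected score that a searcher can guarantee. We write $U_q$ when $w_1=\dots=w_H=1$.

**Lemma 4.1.** *For all $\mathcal P,\phi,\varepsilon$ and $q$, we have $\mathcal R_q=F(0)-U_q(w)$. For $\phi=\phi_\Delta$, we also have*
$$U_q\le T-\mathcal R_q\le U_q+3. \tag{4}$$

The proof is in Appendix B.1. In the worst case, a full row of optimal Q-values is therefore worth only one bit to the router.

### 4.2 Expert Selection and Effective Resistance

Give each edge of $\mathcal T$ that enters depth $k$ the resistance $w_k$. The effective resistance $\rho(v)$ between $v$ and the leaves below it is $0$ at a leaf. At other nodes it satisfies
$$\frac1{\rho(v)}=\sum_{c\in\mathcal T_1(v)}\frac1{w_{|c|}+\rho(c)}. \tag{5}$$

**Theorem 4.2.** *For all $\mathcal P,\phi$ and $\varepsilon$,*
$$\mathcal R_1=\Phi^{T-1}(\varepsilon)-\rho(\emptyset).$$
*If $\mathcal P=[n]^T$, then $\rho(\emptyset)=\sum_{k=1}^Hw_kn^{-k}$.*

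The proof is in Appendix B.2. For $\mathcal P=[n]^T$, the theorem shows how much coverage routing needs.

- Under global coverage, $\phi\equiv\Delta<1$, it gives $\mathcal R_1\ge(T-2)\Delta$. Hence the upper bound $T\Delta$ of Xiong et al. is tight to within $2\Delta$.
- Suppose that $\phi=\Delta$ on $[0,\tau]$ and $\phi=1$ beyond $\tau$. At most $1+\tau/\Delta$ applications of $\Phi$ add less than $1$, so $\mathcal R_1\ge T-3-\tau/\Delta$. Sublinear regret therefore requires coverage up to deficit $(1-o(1))T\Delta$.

### 4.3 Limitations of Routing with Search

We next ask whether search can replace coverage.

**Theorem 4.3 (Informal).** *In the setting of Xiong et al., the minimax regret without search is $T-O(1)$. For $n\le q\le n^{T/2}$, it is*
$$\mathcal R_q=T-\log_nq-\log_n\log_nq\pm O(1).$$

Appendix B.4 gives the formal statement, which covers all budgets, and its proof. Polynomially many rollouts thus leave regret $T-O(\log T)$.

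The first logarithm is the depth reached by exhaustive search. The second comes from adaptivity. If wrong routes die late, a random rollout survives longer. If they die early, the router has a chance to identify the surviving route and search again below it.

### 4.4 Benefits of a Restricted Route Class

Prior knowledge of the good route can make search more useful. The search index measures this effect.

**Theorem 4.4.** *For all $\mathcal P,\phi,\varepsilon$ and $q\ge1$,*
$$\tfrac17\,\mathsf I_q\ \le\ \Phi^{T-1}(\varepsilon)-\mathcal R_q\ \le\ 2\,\mathsf I_{2q+1}+2w_1.$$
*Algorithm 1 attains the left inequality.*

We apply this to the class $\mathcal P_S$ of routes that change experts at most $S$ times. Define
$$\Gamma_0=T,\qquad \Gamma_\sigma=\min\Big\{T,\ \min_{1\le i\le\sigma}(q\,\Gamma_{\sigma-i})^{1/(i+1)}\Big\}. \tag{6}$$

**Theorem 4.5.** *Let $\mathcal P=\mathcal P_S$ and $\phi=\phi_\Delta$. For all $q\ge1$ and $T\ge2$,*
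$$T-\mathcal R_q=\Theta(\Gamma_S),$$
*with constants depending only on $n$ and $S$. For fixed $n,S$ and $T\to\infty$,*
$$T-\mathcal R_1=(1+o(1))\,\frac{((n-1)T)^{2^{-S}}}{n(n-1)}.$$

The proofs are in Appendices B.5 and B.6. For example,
$$\Gamma_1=\min\{T,\sqrt{qT}\},\qquad \Gamma_2=\min\{T,\ q^{3/4}T^{1/4},\ (qT)^{1/3}\}.$$
For $S\ge1$, taking $i=S$ in (6) shows that regret at most $(1-c)T$, for a fixed $c>0$, requires $q=\Omega(T^S)$. This is the order of $|\mathcal P_S|$, so trying every candidate route is optimal for that goal up to a constant factor.

### 4.5 Benefits of Complementary Tokens

Complementary logits let a router emit tokens that no expert proposes. Let $\mathcal R_{q,m}$ be the minimax regret when the output may contain at most $m$ such tokens.

**Proposition 4.6.** *For $\phi=\phi_\Delta$, every $\mathcal P$, and $0\le m\le T$,*
$$\mathcal R_q-m-3\le\mathcal R_{q,m}\le\min\{\mathcal R_q,\ T-m\}.$$

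The proof is in Appendix B.7. If $\mathcal P=[n]^T$ and $\log q=o(T)$, worst-case regret $o(T)$ is thus possible exactly when $m=T-o(T)$. This is consistent with the positive result of Xiong et al., which does not limit how many tokens the complement changes.

## 5 Conclusion

We determined the minimax regret of token-level routing exactly without search, and to within an additive constant with search. We also characterized the effect of arbitrary route classes and coverage profiles.

These are worst-case results. The matching routers use deterministic experts, exact Q-values, knowledge of $\varepsilon$, and memory of the running deficit. Computing the search index may require traversing all of $\mathcal T$. Matching guarantees for stochastic experts or estimated Q-values remain open.

## References

- Benjamini, I. and Peres, Y. Random walks on a tree and capacity in the interval. *Ann. Inst. H. Poincaré Probab. Statist.*, 1992.
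- Botta, E., Li, Y., Mehta, A., Ash, J. T., Zhang, C., and Risteski, A. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.
- Chakraborty, S., et al. Collab: Controlled decoding using mixture of agents for LLM alignment. *ICLR*, 2025.
- Cheng, C.-A., Kolobov, A., and Agarwal, A. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020.
- Fuglede, B. Le théorème du minimax et la théorie fine du potentiel. *Ann. Inst. Fourier*, 1965.
- Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 1998.
- Hussing, M., et al. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739, 2024.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
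- Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- Nishikawa, N. and Suzuki, T. Reinforcement learning for hierarchical reasoning rewards: Minimax-optimal rates with transformers. arXiv:2610.08561, 2026.
- Orseau, L., Hutter, M., and Lelis, L. H. S. Exponential speedups by rerooting Levin tree search. arXiv:2412.05196, 2024.
- Rohatgi, D., et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- Shen, S. Z., Lang, H., Wang, B., Kim, Y., and Sontag, D. Learning to decode collaboratively with multiple language models. *ACL*, 2024.
- Xiong, N., Zhou, Y., Zeng, H., Chen, Z., Huang, F., Bi, S., Zhang, L., and Zhao, Z. Token-level LLM collaboration via FusionRoute. arXiv:2601.05106, 2026.
- Yao, A. C.-C. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

## A Related Works

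### A.1 Multi-Expert Collaboration

The model and the question come from Xiong et al. (2026). Our hard instances use three of their devices: non-expert tokens of reward $1$ that make $V^*$ uninformative, an initial loss of $\varepsilon$, and a loss of $\Delta$ that exits the covered region. They hide one path of length $T/2$. We replace it with an arbitrary alive set and prove that the resulting family is worst-case.

Cheng et al. (2020) and Hussing et al. (2024) compete with benchmarks built from the experts' own value functions, which can be weaker than the best route. Comparators with few switches are standard in online learning (Herbster & Warmuth, 1998), where the learner's choices do not change the comparator's losses.

### A.2 Search and Potential Theory on Trees

Hiding a leaf is a classical way to prove planning lower bounds (Kearns et al., 2002), and we use the averaging principle of Yao (1977). Botta et al. (2025) prove exponential lower bounds for constrained generation without a process verifier, and Rohatgi et al. (2025) study backtracking with imperfect verifiers. In our problem $Q^*$ is exact, but it evaluates continuations that the experts may be unable to produce.

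Our checkpoints resemble the clue nodes of Orseau et al. (2024), who bound the cost of reaching a solution. Nishikawa & Suzuki (2026) obtain minimax rates for nested rewards under noisy observations. We instead study the expected depth reached under a fixed budget, with exact observations and adversarial decoys.

The equalizing flow in Appendix B.2 is the classical equilibrium measure of a tree (Benjamini & Peres, 1992; Lyons & Peres, 2016). The connection between capacity and minimax is also classical (Fuglede, 1965). The new part of Theorem 4.2 is the exact reduction from routing.

## B Theoretical Analysis

A randomized searcher is a mixture of deterministic ones. To bound $U_q(w)$ from above, it therefore suffices to give a random set $A$ against which every deterministic searcher has a small expected score.

### B.1 Proof of Lemma 4.1

**Construction.** Fix an alive set $A$ of the survival game. Define a loss $\delta(s)$ by induction on $|s|$. Let $\gamma(s)=|s|-R(s)$, and put
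$$\delta(s)=\begin{cases}\varepsilon,&s=\emptyset,\\0,&s\in A\setminus\{\emptyset\},\\\phi(\gamma(s)),&\text{otherwise.}\end{cases}$$
Set $r(sy)=1-\delta(s)$ if some expert proposes $y$ at $s$, and set $r(sy)=1$ otherwise.

**Value Function.** A token of reward $1$ is always available. Hence $V^*(s)=T-|s|$, $g=\gamma$, and
$$Q^*(s,y)=T-|s|-\delta(s)\,\mathbb I\{y\text{ is proposed at }s\}. \tag{7}$$

**Verification of Assumptions.** The experts' one-step gap is $\delta(s)\le\phi(g(s))$, so Assumption 2.2 holds. A route whose deepest prefix in $A$ has length $d'$ has deficit $\varepsilon$ after $d'+1$ tokens. Each later token applies $\Phi$ to the deficit, so its regret is $F(d')$. Some route in $\mathcal P$ has $d'=H$ and therefore has regret $\varepsilon$.

**Lower Bound.** By (7), the observation at $s$ depends only on which prefixes of $s$ lie in $A$. A searcher can therefore simulate any router by visiting those of the router's nodes that belong to $[n]^{\le H}$. These nodes form a subtree of the router's tree, so they have at most $q$ leaves.

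If the searcher reaches alive depth $d$, the output has $d'\le d$, and its regret is at least $F(d)$. Since $F(d)=F(0)-\sum_{k\le d}w_k$, we obtain $\mathcal R_q\ge F(0)-U_q(w)$.

**Upper Bound.** Fix any admissible reward. We first show that greedy completion from $s$ has regret at most $\Phi^{T-|s|}(g(s))$. Use backward induction on $|s|$; the claim is trivial for $|s|=T$.

- If $\phi(g(s))<1$, the next deficit is at most $\Phi(g(s))$. The claim follows because $\Phi$ is increasing.
- If $\phi(g(s))=1$, every completion has regret at most $g(s)+V^*(s)\le g(s)+T-|s|=\Phi^{T-|s|}(g(s))$.

Let $A$ be the set of alive nodes from Section 3.1. It is prefix-closed by (1), and it contains a leaf of $\mathcal T$ by Assumption 2.1. The router simulates an optimal searcher on $A$. Suppose that the searcher visits $vi$. If $v$ is alive and $g(vi)\le\varepsilon$, the router visits $vi$ and reads off its status. Otherwise $vi$ is dead, and the router answers without moving. The router's tree is thus contained in the searcher's tree and includes all of its alive nodes.

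Let $v$ be a deepest visited alive node, of depth $d$. If the router has visited a child of $v$, that child is dead, is a leaf of the router's tree, and has deficit at most $\varepsilon$. Otherwise $v$ is a leaf, and the router extends it to a child with deficit at most $\varepsilon$. In both cases, greedy completion from the child adds no leaf and has regret at most $F(d)$. Hence $\mathcal R_q\le F(0)-U_q(w)$.

Finally, under $\phi_\Delta$, at most two applications of $\Phi$ add less than $1$. Thus $d\le T-F(d)\le d+3$, which gives (4). ∎

### B.2 Proof of Theorem 4.2

Set $\mu(\emptyset)=1$. For a child $c$ of $v$ in $\mathcal T$, set
$$\mu(c)=\mu(v)\frac{\rho(v)}{w_{|c|}+\rho(c)},$$
and set $\mu=0$ outside $\mathcal T$. By (5), $\mu(v)$ is the probability that a random leaf of $\mathcal T$ extends $v$, for a suitable distribution on the leaves. Since $w_{|c|}\mu(c)=\mu(v)\rho(v)-\mu(c)\rho(c)$, every leaf $p$ satisfies
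$$\sum_{k=1}^Hw_k\,\mu(p_{\le k})=\rho(\emptyset). \tag{8}$$
Along a path that stops early or leaves $\mathcal T$, the corresponding sum is at most $\rho(\emptyset)$.

Let the searcher walk to a leaf drawn from $\mu$. Applying (8) to an alive leaf shows that its expected score is at least $\rho(\emptyset)$.

Conversely, let $A$ consist of the prefixes of a leaf drawn from $\mu$. A deterministic searcher of width $1$ follows a fixed path $z$ until it meets a dead node. Its expected score is $\sum_kw_k\mu(z_{\le k})\le\rho(\emptyset)$.

Hence $U_1(w)=\rho(\emptyset)$, and Lemma 4.1 applies. For the full tree, symmetry gives $\mu(v)=n^{-|v|}$, so (8) gives the stated formula. ∎

### B.3 A Counting Lemma for Checkpoints

A *checkpoint process* generates a random alive set as follows. Start from $v_0=\emptyset$. Given $v_k$, choose an integer $\ell_{k+1}\ge1$ as a function of $k$ and $v_k$. Declare alive all descendants of $v_k$ in $[n]^{\le H}$ that are fewer than $\ell_{k+1}$ levels below it, including $v_k$ itself. If $|v_k|+\ell_{k+1}>H$, stop. Otherwise draw $v_{k+1}$ from $\mathcal T_{\ell_{k+1}}(v_k)$ and continue.

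All other nodes are dead. The alive set is prefix-closed, and it contains every leaf of $\mathcal T$ below the last checkpoint. Write $b_{k+1}=W(v_k,\ell_{k+1})$.

**Lemma B.1.** *Fix a deterministic searcher of width $q$. Over all outcomes in which it visits $v_k$, the chain $(v_1,\dots,v_k)$ takes at most $\binom{q-1+k}{k}$ values. Consequently,*
$$U_q(w)\le\sum_{k\ge0}\binom{q-1+k}{k}\max_{v_1,\dots,v_k}\big[\Pr(v_1,\dots,v_k)\,b_{k+1}\big], \tag{9}$$
*where a maximum over no chains is $0$.*

*Proof.* Suppose that $v_j$ is the deepest checkpoint visited so far. Call the next visit a *test* if its node is exactly $\ell_{j+1}$ levels below $v_j$. A test is a *hit* if the node is alive, which happens exactly when it equals $v_{j+1}$. Otherwise it is a *miss*.

The answer to any other visit is determined by $v_0,\dots,v_j$. This is immediate at depths less than $|v_j|+\ell_{j+1}$. At the remaining depths, an alive node that is not a test would be a proper descendant of the unvisited node $v_{j+1}$, so it cannot be visited next. By induction, the string of hits and misses determines the whole run, including the checkpoints found.

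When $v_k$ is first visited, for $k\ge1$, this string has $k$ hits and ends in a hit. Each missed node is dead and has an alive parent, so the missed nodes are pairwise incomparable. None is an ancestor of the alive node $v_k$. None is a descendant of $v_k$, which has only just been visited. The width bound therefore allows at most $q-1$ misses, and there are $\binom{q-1+k}{k}$ such strings.

If $v_j$ is the last checkpoint visited, then $d<|v_j|+\ell_{j+1}$. The score is thus at most $\sum_kb_{k+1}\mathbb I\{v_k\text{ is visited}\}$. Taking expectations gives (9). ∎

### B.4 Statement and Proof of Theorem 4.3

**Theorem B.2.** *Let $\mathcal P=[n]^T$, $\phi=\phi_\Delta$ and $0\le\varepsilon\le\Delta$.*

1. *If $\varepsilon>0$, then*
$$\mathcal R_1=T-2+\varepsilon+\Delta-\sum_{k=1}^{T-2}n^{-k}-\Delta n^{-(T-1)}>T-2-\frac1{n-1}.$$
2. *For $1\le q\le n^{T-1}$, put $L=\log_nq$ and $B=\min\{1+L,\ T-L\}$. Then*
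$$\big|\mathcal R_q-(T-L-\log_nB)\big|\le8.$$
3. *For $q\ge n^{T-1}$, we have $\mathcal R_q=\varepsilon$.*

*Proof.* If $\varepsilon>0$, then $F(0)=T-2+\varepsilon+\Delta$, $w_H=\Delta$, and $w_k=1$ for $k<H$. Part 1 follows from Theorem 4.2. For part 3, the searcher visits the whole tree, so Lemma 4.1 gives $\mathcal R_q=F(H)=\varepsilon$.

For part 2, note that $B\ge1$. By (4), it suffices to prove
$$L+\log_nB-6\le U_q\le L+\log_nB+5. \tag{10}$$

**Adversary.** Let $\ell=\lceil\log_n(2qB)\rceil\le L+\log_nB+2$. Use the checkpoint process with every $\ell_k=\ell$ and uniform draws. Then $qn^{-\ell}\le1/(2B)$.

If $B=1+L$, then $\ell\le3B$. By (9) and Bernoulli's inequality,
$$U_q\le\ell\sum_{k\ge0}\binom{q-1+k}{k}n^{-k\ell}=\frac{\ell}{(1-n^{-\ell})^{q}}\le\ell\Big(1+\frac1B\Big)\le\ell+3.$$

If $B=T-L$, Lemma B.1 shows that $v_1$ is visited with probability at most $1/(2B)$. We have $d\le\ell$ when it is not visited, and $d\le T\le\ell+B$ always. Hence $U_q\le\ell+1/2$. Both cases give the upper bound in (10).

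**Searcher.** The lower bound is trivial for $q=1$. For $q\ge2$, let $k=\lfloor\log_n(q/2)\rfloor$ and proceed in two phases.

- Extend each node of $[n]^k$ by an independent uniformly random suffix to depth $H$. Visit these $n^k$ paths.
- Find the smallest depth $D\in[k,H]$ at which at most one of the paths is alive. If $D$ exists and exactly one path is alive there, visit all descendants of its depth-$D$ node down to depth $\min\{H,D+k\}$.

This uses at most $2n^k\le q$ leaves.

Fix $A$ and an alive leaf $p$. Let $z$ be the sampled path through $p_{\le k}$, and condition on all the other paths. Let $D_0$ be the smallest depth in $[k,H]$ at which none of the other paths is alive, with $D_0=T$ if there is no such depth. Then $d\ge D_0-1$ always.

If $D_0\le H$, the path $z$ agrees with $p$ through depth $D_0$ with probability $n^{k-D_0}$. On that event, at least two paths are alive at each depth in $[k,D_0)$, and only $z$ is alive at depth $D_0$. Hence $D=D_0$ and $d\ge\min\{H,D_0+k\}$.

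Put $u=D_0-k\ge0$ and $B'=\min\{k+1,T-k\}$. In all cases, the conditional expectation of $d$ is at least
$$D_0-1+n^{-u}\min\{k+1,T-D_0\}\ \ge\ k-1+u+n^{-u}(B'-u)\ \ge\ k-2+\log_nB'.$$
The last step uses $un^{-u}\le1$ and $n^{-u}B'\ge\log_n(n^{-u}B')$. Finally, $L-2<k\le L$, so $B'\ge B/3$. This gives the lower bound in (10). ∎

### B.5 Proof of Theorem 4.4

By Lemma 4.1, it suffices to bound $U_q(w)$.

**Searcher.** Consider the searcher that makes the draws of Algorithm 1 and visits the path to each drawn node. At any time, its tree is covered by the paths to the current draw and to at most $q-1$ earlier misses. It therefore has width $q$, and Algorithm 1 is its simulation from Appendix B.1. We may assume that $\mathsf I_q>0$.

Fix $A$ and an alive leaf $p$ of $\mathcal T$. Let $v_0^*=\emptyset$, and let $v_j^*$ be the prefix of $p$ that lies $h_j(v_{j-1}^*)$ levels below $v_{j-1}^*$. Write $W_j=G_j(v_{j-1}^*)$, and let $K$ be the first index with $W_{K+1}=0$.

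For $j\le K$, consider a stage-$j$ draw from $v_{j-1}^*$. Let $\mu_j$ be the probability that it equals $v_j^*$, and let $\lambda_j\ge\mu_j$ be the probability that it is alive. By (3),
$$a_j\mu_j\ge\frac{W_j}{W_j+W_{j+1}}. \tag{11}$$

Let $E_k$ be the event that the first $k-1$ stages end at $v_1^*,\dots,v_{k-1}^*$ and stage $k$ ends at some alive node. These events are nested, and the score on $E_k$ is at least $W_1+\dots+W_k$. The expected score is therefore at least $\sum_kW_k\Pr(E_k)$. Summing over the numbers of misses in each stage gives
$$\Pr(E_k)=\mu_1\cdots\mu_{k-1}\lambda_k\sum_{u\in\Sigma_k}\prod_{j\le k}(1-\lambda_j)^{u_j}, \tag{12}$$
where $\Sigma_k=\{u\in\mathbb Z_{\ge0}^k:\sum_ju_j\le q-1\}$ has $a_1\cdots a_k$ elements. Performing the geometric sum over $u_k$ shows that (12) is nondecreasing in $\lambda_k$.

Put $x_j=a_j\lambda_j$. By (11), $x_K\ge1$, so there is a first index $\kappa$ with $x_1+\dots+x_\kappa\ge1/3$. Discard the terms with $k>\kappa$, and decrease $\lambda_\kappa$ in (12) until this sum equals $1/3$. These changes can only weaken the lower bound.

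For $k\le\kappa$, each coordinate of a uniform element of $\Sigma_k$ has mean $(q-1)/(k+1)$, by symmetry with the slack coordinate. This mean is at most $a_j$ for every $j\le k$. Hence
$$\frac1{|\Sigma_k|}\sum_{u\in\Sigma_k}\prod_{j\le k}(1-\lambda_j)^{u_j}\ge1-\sum_{j\le k}a_j\lambda_j\ge\frac23.$$

Let $M_k=W_k\prod_{j<k}a_j\mu_j$. For $k<\kappa$, (11) gives
$$M_{k+1}\ge M_k(1-a_k\mu_k)\ge M_k(1-x_k).$$
Thus $M_k\ge\frac23W_1$ for $k\le\kappa$. The expected score is at least
$$\frac23\sum_{k\le\kappa}M_kx_k\ge\frac4{27}W_1\ge\frac17\,\mathsf I_q.$$

**Adversary.** In this part, compute $a_j,h_j,G_j$ and $Z_j$ with budget $2q+1$. Use the checkpoint process with $\ell_{k+1}=h_{k+1}(v_k)+1$. If the process continues, draw $v_{k+1}=c$ with probability
$$\Pr(c\mid v_k)=\frac1{Z_{k+1}(v_k,\ell_{k+1})}\cdot\frac{b_{k+1}}{b_{k+1}+G_{k+2}(c)}.$$
By the maximality of $h_{k+1}(v_k)$, the normalizer exceeds $a_{k+1}$. Since the weights are nonincreasing,
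$$b_{k+2}=G_{k+2}(c)+w_{|c|+\ell_{k+2}}\le G_{k+2}(c)+w_{|c|}\le G_{k+2}(c)+b_{k+1}.$$
Hence $\Pr(c\mid v_k)\,b_{k+2}\le b_{k+1}/a_{k+1}$. By induction, every chain satisfies
$$\Pr(v_1,\dots,v_k)\,b_{k+1}\le b_1\Big/\binom{2q+k}{k}.$$

By (9), $U_q(w)\le b_1\sum_kt_k$, where $t_k=\binom{q-1+k}{k}\big/\binom{2q+k}{k}$. Since $t_{k+1}/t_k=(q+k)/(2q+k+1)$, we have
$$q\,t_k=(2q+k)t_k-(2q+k+1)t_{k+1}.$$
Telescoping gives $\sum_kt_k\le2$. The bound $b_1\le\mathsf I_{2q+1}+w_1$ completes the proof. ∎

### B.6 Proof of Theorem 4.5

By (4), it suffices to estimate $U_q$. We use the previous results with unit weights, which correspond to $\phi\equiv1$. In particular, $G_j=h_j$. Say that a node has *type* $\sigma$ if it has $\sigma$ switches left. The root has type $S$.

**Without Search.** Let $\rho_\sigma(h)$ be the resistance below a non-root node of type $\sigma$ that has $h$ levels beneath it. Then $\rho_\sigma(0)=0$ and $\rho_0(h)=h$. For $\sigma,h\ge1$, (5) reads
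$$\frac1{\rho_\sigma(h)}=\frac1{1+\rho_\sigma(h-1)}+\beta_h,\qquad \beta_h=\frac{n-1}{1+\rho_{\sigma-1}(h-1)}.$$
By induction, $\rho_\sigma(h)$ is nondecreasing in $h$ and lies in $[1/n,h]$ for $h\ge1$. Thus $\beta_h$ is nonincreasing and $\beta_h\ge1/h$. We prove by induction on $\sigma$ that
$$(n-1)\rho_\sigma(h)\sim((n-1)h)^{2^{-\sigma}}\qquad(h\to\infty). \tag{13}$$

The case $\sigma=0$ is immediate. For $\sigma\ge1$, write $x_h=\rho_\sigma(h)$. The recursion gives
$$\frac1{x_h(1+x_h)}=\beta_{h+1}+\frac1{x_h}-\frac1{x_{h+1}}. \tag{14}$$
In particular, $x_h^2\le1/\beta_{h+1}$.

For the reverse bound, fix $\eta\in(0,1)$ and put $h_0=\lceil(1-\eta)h\rceil$. Averaging (14) over the indices $h_0,\dots,h-1$ gives, for large $h$,
$$\frac1{x_h(1+x_h)}\le\beta_{h_0}+\frac1{(h-h_0)x_{h_0}}.$$
The right side tends to $0$ by the induction hypothesis, so $x_h\to\infty$. Its last term is then $o(1/h)=o(\beta_{h_0})$. The induction hypothesis also gives $\beta_{h_0}/\beta_h\to(1-\eta)^{-2^{1-\sigma}}$ and $\beta_{h+1}\sim\beta_h$. Letting $\eta\to0$ yields $x_h^2\sim1/\beta_h$, which is (13).

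At the root, $U_1=(1+\rho_S(H-1))/n$. This proves the asymptotic formula. Since $U_1\ge1/n$, it also gives $U_1=\Omega(T^{2^{-S}})$ for all $T\ge2$.

**Basic Estimates.** Induction in (6) shows that
$$1\le\Gamma_{\sigma+1}\le\Gamma_\sigma,\qquad \Gamma_\sigma(bq)\le b\,\Gamma_\sigma(q)\ \ (b\ge1),\qquad \Gamma_\sigma(1)\le T^{2^{-\sigma}}, \tag{15}$$
where the argument of $\Gamma_\sigma$ is the budget.

Let $v$ have type $\sigma$, and let $0\le i\le\sigma$. The number of nodes of type $\sigma-i$ in $\mathcal T_h(v)$ is $\binom hi(n-1)^i$ if $v\ne\emptyset$, and $n\binom{h-1}i(n-1)^i$ if $v=\emptyset$. In both cases it lies between $\binom{h-1}i$ and $n(nh)^i$.

**Upper Bound on $U_q$.** We show by induction on $\sigma$ that $G_j(v)\le C_\sigma\Gamma_\sigma$ for every $j$ and every $v$ of type $\sigma$, where $C_\sigma\ge1$ depends only on $\sigma$. This is trivial if $\Gamma_\sigma=T$, which includes $\sigma=0$.

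Otherwise, choose $i$ with $\Gamma_\sigma^{i+1}=q\Gamma_{\sigma-i}$. Since $\Gamma_{\sigma-i}\ge\Gamma_\sigma$, we have $q\le\Gamma_\sigma^i$. Let $h=G_j(v)$. If $h<2\sigma\Gamma_\sigma$, we are done. Otherwise $\binom{h-1}i\ge(h/(2\sigma))^i$. Keeping only the nodes of type $\sigma-i$ in (3), and using $a_j\le q$, gives
$$\Big(\frac h{2\sigma}\Big)^ih\le q\,(h+C_{\sigma-i}\Gamma_{\sigma-i})\le(1+C_{\sigma-i})\,\Gamma_\sigma^i\,h.$$
Thus $h\le2\sigma(1+C_{\sigma-i})\Gamma_\sigma$, which completes the induction. Theorem 4.4 and (15) now give $U_q\le6C_S\Gamma_S+2$.

**Lower Bound on $U_q$.** Put $\theta=1/(2S+2)$. If $q<n/\theta$, then (15) gives $U_q\ge U_1=\Omega(T^{2^{-S}})=\Omega(\Gamma_S)$.

Now suppose that $q\ge n/\theta$. For $j\le S+1$, we have $a_j/2\ge\theta q\ge n$. We claim that there are constants $c_\sigma\in(0,\theta]$, depending only on $n$ and $S$, such that
$$G_j(v)\ge\lfloor c_\sigma\Gamma_\sigma\rfloor$$
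whenever $v$ has type $\sigma$, $j\le S+1-\sigma$ and $|v|\le(S-\sigma)\theta T$.

Use induction on $\sigma$. Let $h=\lfloor c_\sigma\Gamma_\sigma\rfloor$, which we may assume is positive. Then
$$|v|+h\le(S-\sigma+1)\theta T\le T/2\le H.$$
The nodes of type $\sigma$ contribute at most $n\le a_j/2$ to $Z_j(v,h)$. For $i\ge1$, each node $c\in\mathcal T_h(v)$ of type $\sigma-i$ satisfies the induction hypothesis at stage $j+1$. Hence $h+G_{j+1}(c)\ge c_{\sigma-i}\Gamma_{\sigma-i}$. By (6), these nodes together contribute at most
$$\sum_{i=1}^\sigma\frac{(nh)^{i+1}}{c_{\sigma-i}\Gamma_{\sigma-i}}\le q\sum_{i=1}^\sigma\frac{(nc_\sigma)^{i+1}}{c_{\sigma-i}}.$$
Choose $c_\sigma$ so small that the last sum is at most $\theta$. Then $Z_j(v,h)\le a_j$, which proves the claim.

At the root, we obtain $\mathsf I_q\ge\lfloor c_S\Gamma_S\rfloor$. Theorem 4.4 and $U_q\ge1/n$ give $U_q=\Omega(\Gamma_S)$. ∎

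### B.7 Proof of Proposition 4.6

A router may ignore its complementary tokens, so $\mathcal R_{q,m}\le\mathcal R_q$. It may also maximize $Q^*$ over the whole vocabulary for the first $m$ steps. Its deficit is then $0$, and any completion has regret at most $T-m$.

For the lower bound, use the construction and simulation of Appendix B.1, and let $d$ be the alive depth reached by the searcher. Every output token with positive reward is of one of three kinds.

- It is a non-expert token. There are at most $m$ of these.
- It is an expert token emitted at a node of $A$. There are at most $d+1$ of these.
- It is an expert token emitted outside $A$ at deficit at most $\Delta$. Each such token raises the deficit by $\Delta>0$, so there are at most two.

The output therefore earns at most $d+m+3$, while $V^*(\emptyset)=T$. For some $A$, we have $\mathbb E[d]\le U_q$. By (4),
$$\mathcal R_{q,m}\ge T-U_q-m-3\ge\mathcal R_q-m-3.\qquad∎$$
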